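# Approximate submodularity and selection of informative nodes for an undirected DeGroot model with heterogeneous noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which agents should be observed to estimate the average opinion in a noisy DeGroot model with stubborn agents on an undirected network. Raineri, Como and Fagnani state that the variance reduction is always submodular. This is true for Gaussian noise with variances inversely proportional to the degrees, but it fails in general. We prove an extension to arbitrary positive variances and to non-Gaussian noise with square-integrable score and Stein kernel. The variance reduction of the optimal, possibly nonlinear, estimator is within a factor $\chi(1+\kappa)^2/4$ of an explicit submodular function. Here $\kappa$ is the largest ratio between two degree–variance products, and $\chi$ depends only on the shapes of the noise laws. The factor does not depend on the size or the spectral gap of the network. For Gaussian noise, $\chi=1$ and the order $\kappa^2$ is optimal. In that case the greedy algorithm has worst-case ratio of order $\kappa^{-2}$, whereas adding two agents at a time achieves order $\kappa^{-1}$. No polynomial-time algorithm improves this order unless P = NP.

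## I. Introduction

A poll reaches few people, so its accuracy depends on who is asked. When opinions form on a known network, a set $\mathcal K$ of respondents can be scored by the amount $F(\mathcal K)$ by which their answers reduce the variance of the average opinion. If $F$ is submodular, greedy selection obtains a fraction $1-1/e$ of the optimum [2].

Submodularity is known for Gaussian vectors whose precision matrix has nonpositive off-diagonal entries. See Ma, Garnett and Schneider [3] for the survey objective, and [4], [5] for individual variances. For general covariances, Das and Kempe [6] give guarantees in terms of small eigenvalues of the correlation matrix, which deteriorate when opinions are strongly correlated. For trace objectives, Colbrook [7] shows that diagonal dominance cannot replace the sign condition. Jain, Seth and Tomar [8] obtain approximate submodularity of those objectives under a dominance margin.

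The closest work is that of Raineri, Como and Fagnani [1], whose Theorem 1 asserts that $F$ is submodular in the noisy DeGroot model for all noise variances and laws. Their argument takes the equilibrium covariance to be $\Sigma(I-A^2)^{-1}$ and the conditional expectation to be linear. Neither holds in general. The conclusion is valid for Gaussian noise when degree times variance is the same for all regular agents. However, it already fails for identical Gaussian noise on an unweighted graph with five regular agents (Example 1).

We determine what holds beyond this balanced Gaussian case.

1. Theorem 1 compares $F$ with a submodular function on every undirected network, for arbitrary positive variances and under a regularity condition on the noise laws. It gives exact submodularity in the balanced Gaussian case.
2. Theorem 2 shows that both constants in this comparison are sharp for Gaussian noise, and that some condition on the laws is necessary.
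3. Theorem 3 finds, for Gaussian noise, the order of the greedy ratio and, assuming P ≠ NP, the order of the best polynomial-time ratio.

The main tool is an identity for the midpoints of walks (Lemma 1), built on the last-exit decomposition of potential theory [10].

**Notation.** A prime denotes transposition, $[x]$ is the diagonal matrix with diagonal $x$, and $e_i$ is a coordinate vector. We write $\mathbb R^{\mathcal K}$ for the vectors supported in $\mathcal K$, and $\mathbb R_+^{\mathcal K}$ for the nonnegative ones. The order $\le$ is entrywise and $\preceq$ is the semidefinite order. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable. A *Stieltjes matrix* is symmetric positive definite with nonpositive off-diagonal entries. Its inverse is nonnegative, and its principal submatrices and Schur complements are Stieltjes.

## II. Model and Problem Formulation

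The agents are divided into a regular set $\mathcal R$ of size $n$ and a stubborn set, which is reachable from every regular agent. The weight matrix $W$ is symmetric and nonnegative. For $i,j\in\mathcal R$, let $w_i=\sum_k W_{ik}$, where the sum runs over all agents, and let $A_{ij}=W_{ij}/w_i$. The regular opinions follow
$$X(t+1)=AX(t)+Bu+V(t+1),$$
where $Bu$ is the constant input of the stubborn agents. The variables $V_i(t)$ are independent, centered and identically distributed in time. Their variances are $\sigma_i^2\in(0,\infty)$, and $\Sigma=[\sigma^2]$.

The matrix $A$ is Schur stable. Let $X$ have the equilibrium law and put $Y=\frac1n\sum_{i\in\mathcal R}X_i$. The variance reduction and the minimal mean squared error are
$$F(\mathcal K)=\operatorname{Var}\big(\mathbb E[Y\mid X_{\mathcal K}]\big),\qquad G(\mathcal K)=\operatorname{Var}(Y)-F(\mathcal K).$$
Given a budget $s\le n$, we seek a set attaining $F^*=\max_{|\mathcal K|\le s}F(\mathcal K)$.

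Two parameters enter the results. The first is the *imbalance*
$$\kappa=\frac{\max_i q_i}{\min_i q_i},\qquad q_i=w_i\sigma_i^2 .$$
For identical noise, it is the ratio of the extreme degrees of the regular agents. Scaling $W$ does not change the dynamics, so we assume $1\le q_i\le\kappa$.

The second parameter describes the noise laws. A *score* $\rho_i$ and a *Stein kernel* $\tau_i$ of $V_i$ are functions such that
$$\mathbb E[\rho_i(V_i)\varphi(V_i)]=\mathbb E[\dot\varphi(V_i)],\qquad \mathbb E[V_i\varphi(V_i)]=\mathbb E[\tau_i(V_i)\dot\varphi(V_i)]\tag{1}$$
for every $C^1$ function $\varphi$ with bounded derivative $\dot\varphi$. Set
$$\chi_1=\max_i\sigma_i^2\,\mathbb E[\rho_i(V_i)^2],\qquad \chi_2=\max_i\sigma_i^{-4}\,\mathbb E[\tau_i(V_i)^2],\qquad \chi=\chi_1\chi_2 ,$$
with $\chi=\infty$ if such functions do not exist.

Taking $\varphi=1$ shows that scores are centered, and taking $\varphi(x)=x$ gives $\chi_1,\chi_2\ge1$. Gaussian noise has $\chi=1$. The Laplace density $e^{-|x|}/2$ has $\rho(x)=\operatorname{sign}x$ and $\tau(x)=1+|x|$, so Laplace noise with any variances has $\chi=5/2$.

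## III. Preliminary Results

Define
$$M=[w]^{-1/2}W_{\mathcal{RR}}[w]^{-1/2},\qquad Q=[q],\qquad a_i=\frac1{n\sqrt{w_i}} .$$
The matrix $M$ is symmetric, nonnegative and similar to $A$, so $\|M\|<1$. Iterating the dynamics, we may realize $Z=[w]^{1/2}(X-\mathbb EX)$ as
$$Z=\sum_{t\ge0}M^t\xi_t,\qquad Y-\mathbb EY=a'Z,\tag{2}$$
where the $\xi_{t,j}$ are independent copies of $\sqrt{w_j}\,V_j$. Put
$$C=\operatorname{Cov}(Z)=\sum_{t\ge0}M^tQM^t,\qquad C_0=\sum_{t\ge0}M^{2t},\qquad b=Ca .$$
Then $H=C_0^{-1}=I-M^2$ is Stieltjes, and termwise comparison gives
$$C\ge0,\qquad I\preceq C_0\preceq C\preceq\kappa C_0.\tag{3}$$

The variance reductions of the best affine estimator, and of the best one with nonnegative weights, are
$$L(\mathcal K)=\max_{\mu\in\mathbb R^{\mathcal K}}(2\mu'b-\mu'C\mu),\qquad L^+(\mathcal K)=\max_{\mu\in\mathbb R_+^{\mathcal K}}(2\mu'b-\mu'C\mu).$$
Thus $L^+\le L\le F$, and $L=F$ for Gaussian noise. Our comparison functions are
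$$\Phi(\mathcal K)=\max_{\mu\in\mathbb R_+^{\mathcal K}}(2\mu'b-\mu'C_0\mu),\qquad G_0(\mathcal K)=\min_{\mu\in\mathbb R^{\mathcal K}}(a-\mu)'C_0(a-\mu).$$
The function $\Phi$ combines the true covariances $b$ with the balanced matrix $C_0$. Evaluating it is a convex quadratic program.

**Proposition 1.** *For every $\mathcal K\subseteq\mathcal R$,*
$$\Phi(\mathcal K)=\min\{f'Hf:\ f\in\mathbb R^{\mathcal R},\ f_i\ge b_i\text{ for all }i\in\mathcal K\}.$$

*Proof.* See Appendix A. ∎

The next example shows that $F$ itself need not be submodular.

**Example 1.** Take the path $1-2-3-4-5$ and a stubborn agent adjacent to $2$ and $4$, with unit weights and standard Gaussian noise. Here $\kappa=3$, and $\Sigma(I-A^2)^{-1}$ is not symmetric. The odd and even opinions are independent, with
$$\operatorname{Cov}(X_1,X_3,X_5)=\frac1{40}\begin{pmatrix}113&48&23\\48&88&48\\23&48&113\end{pmatrix},\qquad \operatorname{Cov}(X_2,X_4)=\frac1{40}\begin{pmatrix}73&23\\23&73\end{pmatrix}.$$
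This is checked by substitution in $\operatorname{Cov}(X)=A\operatorname{Cov}(X)A'+I$. Given $X_3$, the opinions $X_1,X_5$ have variance $v=191/88$ and covariance $-c=-7/88$. Hence
$$F(\{1,3,5\})-F(\{3,5\})=\frac{v^2-c^2}{25v}>\frac{(v-c)^2}{25v}=F(\{1,3\})-F(\{3\}).$$

## IV. Main Results

**Definition 1.** A set function $\Psi$ is *submodular* if $\Psi(\mathcal A\cup\mathcal B)+\Psi(\mathcal A\cap\mathcal B)\le\Psi(\mathcal A)+\Psi(\mathcal B)$ for all $\mathcal A,\mathcal B$. It is *supermodular* if $-\Psi$ is submodular. We say that $F$ is *within a factor $D\ge1$* of $\Psi$ if $\Psi\le F\le D\Psi$.

**Theorem 1.** *Consider the model of Section II and let $c_\kappa=(1+\kappa)^2/(4\kappa)$.*

*(i) The function $\Phi$ is nondecreasing and submodular, with $\Phi(\emptyset)=0$. For all noise laws,*
$$\kappa^{-1}\Phi\le L^+\le L\le c_\kappa\Phi .$$

*(ii) If $\chi<\infty$, then*
$$\kappa^{-1}\Phi\le F\le\chi c_\kappa\Phi .$$
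*In particular, $F$ is within a factor $\chi(1+\kappa)^2/4$ of a submodular function.*

*(iii) The function $G_0$ is supermodular. If $\chi<\infty$, then $\chi_1^{-1}G_0\le G\le\kappa G_0$.*

For $\kappa=\chi=1$ we obtain $F=\Phi$ and $G=G_0$, which is [1, Theorem 1] in the balanced Gaussian case. The theorem also shows that affine estimators with nonnegative weights lose at most a factor $\chi(1+\kappa)^2/4$ in variance reduction against arbitrary estimators.

The difficulty lies in the upper bounds on $L$ and $F$. Relation (3) compares mean squared errors, but $F(\mathcal K)$ may be an arbitrarily small part of $\operatorname{Var}(Y)$. We use instead that $b_i$ is a sum over walks of even length from $i$, each weighted by the value of $q$ at its midpoint. The following lemma transfers this weight to the midpoint of the part of the walk that ends at its last even-time visit to $\mathcal K$.

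**Lemma 1.** *For every $\mathcal K\subseteq\mathcal R$ there are $\nu\in\mathbb R_+^{\mathcal K}$ and numbers $\pi(r,y;t,z)\ge0$, indexed by $0\le r\le t$ and $y,z\in\mathcal R$, such that*
$$\sum_{t\ge r}\sum_z\pi(r,y;t,z)=(M^r\nu)_y,\tag{4}$$
$$(M^t)_{iz}(M^ta)_z=\sum_{r\le t}\sum_y(M^r)_{iy}\,\pi(r,y;t,z)\qquad(i\in\mathcal K).\tag{5}$$
*Moreover, $\pi(r,y;r,z)=0$ for $z\ne y$.*

*Proof.* Give a walk in $\mathcal R$ the weight equal to the product of the entries of $M$ along it, times the value of $a$ at its endpoint. For $k\in\mathcal K$, let $\nu_k$ be the total weight of the walks of even length from $k$ that are outside $\mathcal K$ at all positive even times. This weight is at most $(C_0a)_k$.

Let $\pi(r,y;t,z)$ be the total weight of the walks $(\gamma_r,\dots,\gamma_{2t})$ with
$$\gamma_r=y,\qquad\gamma_t=z,\qquad\gamma_{2r}\in\mathcal K,\qquad\gamma_{2h}\notin\mathcal K\quad(r<h\le t).$$
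The last assertion is then immediate.

Summing over $z$ removes the condition on $\gamma_t$. Splitting the walk at index $2r$ and summing over $t\ge r$ gives $\sum_k(M^r)_{yk}\nu_k$, which proves (4).

The left side of (5) is the weight of the walks $(\gamma_0,\dots,\gamma_{2t})$ with $\gamma_0=i$ and $\gamma_t=z$. Since $i\in\mathcal K$, each such walk has a largest $r\le t$ with $\gamma_{2r}\in\mathcal K$. Group the walks by $r$ and by $y=\gamma_r$. The first $r$ steps form an unrestricted walk from $i$ to $y$, and the rest is counted by $\pi(r,y;t,z)$. This proves (5). ∎

*Proof of Theorem 1.* **Step 1: submodularity.** This is the classical argument for capacities [9]. Let $f,\tilde f$ be the minimizers in Proposition 1 for $\mathcal A,\mathcal B$. Their entrywise maximum is feasible for $\mathcal A\cup\mathcal B$, and their minimum is feasible for $\mathcal A\cap\mathcal B$. With $\mathcal E(f)=f'Hf$,
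$$\mathcal E(f\vee\tilde f)+\mathcal E(f\wedge\tilde f)-\mathcal E(f)-\mathcal E(\tilde f)=2(f-\tilde f)_+'H(\tilde f-f)_+\le0,$$
because the two positive parts have disjoint supports. So $\Phi$ is submodular. Monotonicity and $\Phi(\emptyset)=0$ are clear. Since $C\preceq\kappa C_0$, rescaling $\mu$ gives $L^+\ge\Phi/\kappa$. This proves the lower bounds in (i) and (ii).

**Step 2: linear estimators.** Fix $\mathcal K$ and define vectors $v_r$ by
$$v_r(y)=\sum_{t\ge r}\sum_z\pi(r,y;t,z)\,q_z .$$
By (4), $M^r\nu\le v_r\le\kappa M^r\nu$. Multiplying (5) by $q_z$ and summing over $t,z$ gives
$$b_i=\sum_{r\ge0}(M^rv_r)_i\qquad(i\in\mathcal K).\tag{6}$$
As in the proof of Kantorovich's inequality, we expand $(\kappa M^r\nu-v_r)'(v_r-M^r\nu)\ge0$. Summing over $r$, and using (6) and $\nu\in\mathbb R_+^{\mathcal K}$, we get
$$\sum_r\|v_r\|^2\le(1+\kappa)\nu'b-\kappa\,\nu'C_0\nu=c_\kappa\big(2\bar\nu'b-\bar\nu'C_0\bar\nu\big)\le c_\kappa\Phi(\mathcal K),\tag{7}$$
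where $\bar\nu=2\kappa\nu/(1+\kappa)$. For $\mu\in\mathbb R^{\mathcal K}$, relations (6), (7) and Cauchy–Schwarz yield
$$(\mu'b)^2=\Big(\sum_r(M^r\mu)'v_r\Big)^2\le(\mu'C_0\mu)\,c_\kappa\Phi(\mathcal K)\le(\mu'C\mu)\,c_\kappa\Phi(\mathcal K).$$
Hence $L\le c_\kappa\Phi$, and (i) follows.

**Step 3: arbitrary estimators.** We estimate the conditional expectation by duality and integration by parts, a technique used in [11]. Let $\rho_{t,z}$ and $\tau_{t,z}$ be the score and the Stein kernel of $\xi_{t,z}$, evaluated at $\xi_{t,z}$. By scaling,
$$\|\rho_{t,z}\|_2^2\le\chi_1/q_z\le\chi_1,\qquad\|\tau_{t,z}\|_2^2\le\chi_2q_z^2.\tag{8}$$
Let $\varphi=\varphi(Z_{\mathcal K})$ be a smooth compactly supported function of the observations. Its derivative with respect to $\xi_{t,z}$ is
$$\varphi_{t,z}=\sum_{i\in\mathcal K}(M^t)_{iz}\,\partial_i\varphi .$$
Apply (1) conditionally on all the other noise variables, and then use (5):
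$$\mathbb E[(a'Z)\varphi]=\sum_{t,z}(M^ta)_z\,\mathbb E[\tau_{t,z}\varphi_{t,z}]=\sum_{r,y}\ \sum_{t\ge r,\,z}\pi(r,y;t,z)\,\mathbb E[\tau_{t,z}\varphi_{r,y}].$$
The sums converge absolutely, because $\pi$ has finite total mass by (4).

We now integrate by parts in $\xi_{r,y}$. If $t=r$, only $z=y$ contributes, and the last expectation equals $\mathbb E[\xi_{r,y}\varphi]$. If $t>r$, then $\tau_{t,z}$ does not involve $\xi_{r,y}$, and the expectation equals $\mathbb E[\tau_{t,z}\rho_{r,y}\varphi]$. Therefore $\mathbb E[(a'Z)\varphi]=\sum_{r,y}\mathbb E[U_{r,y}\varphi]$, where
$$U_{r,y}=\pi(r,y;r,y)\,\xi_{r,y}+\rho_{r,y}\sum_{t>r,\,z}\pi(r,y;t,z)\,\tau_{t,z}.$$

These variables are pairwise orthogonal. Indeed, $U_{r,y}$ has mean zero given all noise variables other than $\xi_{r,y}$. Any other $U_{\tilde r,\tilde y}$ with $\tilde r\ge r$ does not involve $\xi_{r,y}$.

By (8) and independence, $\|\rho_{r,y}\tau_{t,z}\|_2\le\sqrt\chi\,q_z$ for $t>r$. Also $\|\xi_{r,y}\|_2=\sqrt{q_y}\le\sqrt\chi\,q_y$. The triangle inequality thus gives $\|U_{r,y}\|_2\le\sqrt\chi\,v_r(y)$. By orthogonality and (7),
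$$\big(\mathbb E[(a'Z)\varphi]\big)^2\le\chi c_\kappa\Phi(\mathcal K)\,\|\varphi\|_2^2 .$$
Such functions $\varphi$ are dense in $L^2$ of the law of $Z_{\mathcal K}$. Hence $F(\mathcal K)=\|\mathbb E[a'Z\mid Z_{\mathcal K}]\|_2^2\le\chi c_\kappa\Phi(\mathcal K)$, which proves (ii).

**Step 4: mean squared error.** The function $G_0$ is the mean squared error of the Gaussian instance with the same $W$ and with $Q=I$. It is therefore supermodular by (i). Using linear estimators and (3) gives $G\le\kappa G_0$.

The lower bound is a Cramér–Rao argument. Put $x=a-\nu$. Summing (5) over $t,z$ and using (4) gives $(C_0x)_{\mathcal K}=0$. Thus $G_0(\mathcal K)=x'C_0x=a'C_0x$. By (1) and (8), the variable $U=\sum_{t,z}(M^tx)_z\,\rho_{t,z}$ satisfies
$$\mathbb E[U\varphi]=\sum_{i\in\mathcal K}(C_0x)_i\,\mathbb E[\partial_i\varphi]=0,\qquad\mathbb E[U\,a'Z]=G_0(\mathcal K),\qquad\|U\|_2^2\le\chi_1G_0(\mathcal K).$$
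It follows that
$$G_0(\mathcal K)=\mathbb E\big[U\,(Y-\mathbb E[Y\mid X_{\mathcal K}])\big]\le\sqrt{\chi_1G_0(\mathcal K)\,G(\mathcal K)},$$
which proves (iii). ∎

**Theorem 2.** *Fix $\kappa\ge1$.*

*(i) Over Gaussian instances with imbalance $\kappa$ and nonempty sets $\mathcal K$, the ratio $F(\mathcal K)/\Phi(\mathcal K)$ has infimum $1/\kappa$ and supremum $c_\kappa$.*

*(ii) There is a Gaussian instance with imbalance $\kappa$ on which $F$ can be within a factor $D$ of a submodular function only if $D>(1+\kappa^2)/5$.*

*(iii) If the noise laws are unrestricted, no finite $D$ works for all instances, even with imbalance $1$ and $n=5$.*

*Proof.* See Appendix C. ∎

For Gaussian noise, the best factor attainable with any submodular function therefore lies between $(1+\kappa^2)/5$ and $(1+\kappa)^2/4$.

## V. Greedy Algorithm Design

We compare three polynomial-time rules. Each starts from the empty set and uses only $W$ and the noise variances.

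1. *Standard greedy* adds, $s$ times, the agent that most increases $L$. This is the rule of [1], run with the true covariance.
2. *$\Phi$-greedy* does the same with $\Phi$ in place of $L$.
3. *Pair greedy* adds, $\lfloor s/2\rfloor$ times, the two agents that together most increase $L$. For $s=1$ it returns the best single agent.

**Theorem 3.** *Let $\mathcal K$ denote the output of the rule considered.*

*(i) If $\chi<\infty$, standard greedy and $\Phi$-greedy satisfy, respectively,*
$$F(\mathcal K)\ge\frac{F^*}{\chi(1+\kappa)^2},\qquad F(\mathcal K)\ge\frac{4(1-1/e)\,F^*}{\chi(1+\kappa)^2}.$$

*(ii) For every $\kappa\ge1$ there is a Gaussian instance with imbalance $\kappa$ and $s=2$ on which both rules give $F(\mathcal K)<8F^*/(1+\kappa^2)$.*

*(iii) For Gaussian noise, pair greedy satisfies $F(\mathcal K)\ge F^*/(1+3\kappa)$.*

*(iv) There is an absolute constant $c_*$ with the following property. Unless P = NP, for no fixed rational $\kappa\ge c_*$ does a polynomial-time algorithm guarantee $F(\mathcal K)\ge c_*F^*/\kappa$ on all Gaussian instances with imbalance $\kappa$.*

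*Proof.* Parts (ii) and (iv) are proved in Appendix D. Let $\mathcal O$ be an optimal set.

(i) Greedy maximization of a nondecreasing submodular function vanishing at $\emptyset$ has ratio at least $1-1/e$ [2]. Together with Theorem 1, this gives the bound for $\Phi$-greedy.

For standard greedy, choose $\mu\in\mathbb R_+^{\mathcal O}$ with $\mu'C\mu=1$ and $\mu'b=\sqrt{L^+(\mathcal O)}$. Let $\mathcal A$ be the current set and $\hat Y$ the best affine estimate of $Y$ from $Z_{\mathcal A}$. Put $d_i=\operatorname{Cov}(Z_i,Y-\hat Y)$. Adding $i$ increases $L$ by at least $d_i^2/C_{ii}$.

Since $C\ge0$, we have $\sum_i\mu_i^2C_{ii}\le1$. Since $\operatorname{Var}(\hat Y)=L(\mathcal A)\le L(\mathcal K)$, two applications of Cauchy–Schwarz give
$$\sum_{i\in\mathcal O}\frac{d_i^2}{C_{ii}}\ge(\mu'd)^2\ge\Big(\sqrt{L^+(\mathcal O)}-\sqrt{L(\mathcal K)}\Big)_+^2 .$$
Each of the $s$ steps gains at least $1/s$ of the right side. Hence $L(\mathcal K)$ is at least the right side, so $L(\mathcal K)\ge L^+(\mathcal O)/4$. Finally, Theorem 1 gives $L^+(\mathcal O)\ge4F^*/(\chi(1+\kappa)^2)$.

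(iii) Here $F=L$, and we may assume $s\ge2$. Keep the notation $\mathcal A$ and $d$, and let $\mathcal J=\mathcal O\setminus\mathcal A$, which we may assume nonempty. Let $\Gamma$ and $\Gamma_0$ be the conditional covariances of the coordinates in $\mathcal J$ given those in $\mathcal A$, under $C$ and $C_0$ respectively. Since
$$x'\Gamma x=\min_{\mu\in\mathbb R^{\mathcal A}}(x-\mu)'C(x-\mu),$$
and likewise for $\Gamma_0$, relation (3) gives $\Gamma_0\preceq\Gamma\preceq\kappa\Gamma_0$.

The matrix $P=\Gamma_0^{-1}$ is a principal submatrix of a Schur complement of $H$, so it is Stieltjes. With $z=P^{-1}\mathbf 1>0$, comparing entries gives the factor-width-two decomposition (cf. [12])
$$P=\sum_i\frac{e_ie_i'}{z_i}+\sum_{i<j}|P_{ij}|z_iz_j\Big(\frac{e_i}{z_i}-\frac{e_j}{z_j}\Big)\Big(\frac{e_i}{z_i}-\frac{e_j}{z_j}\Big)'=\sum_lx_lx_l',$$
where each $x_l$ has at most two nonzero entries. If $\Delta$ is the gain of the best pair, then $(x_l'd_{\mathcal J})^2\le\Delta\,x_l'\Gamma x_l$. Summing, as in Foster's identity for effective resistances, we obtain
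$$F^*-F(\mathcal A)\le d_{\mathcal J}'\Gamma^{-1}d_{\mathcal J}\le d_{\mathcal J}'Pd_{\mathcal J}\le\Delta\operatorname{tr}(\Gamma P)\le\kappa s\Delta .$$
After $\lfloor s/2\rfloor\ge s/3$ rounds, $F(\mathcal K)/F^*\ge1-e^{-1/(3\kappa)}\ge1/(1+3\kappa)$. ∎

## VI. Conclusions

On undirected networks, unbalanced or non-Gaussian noise can destroy the submodularity of the variance reduction. When $\chi<\infty$, the loss is bounded in terms of $\kappa$ and $\chi$ alone. For Gaussian noise, the worst-case distance from submodularity has order $\kappa^2$, and the best polynomial-time ratio has order $1/\kappa$ unless P = NP.

We do not know the optimal dependence on $\chi$. Our extremal instances use unequal weights and variances, so better bounds may hold for identical noise on unweighted graphs. Directed networks are not covered.

## Appendix

### A. Proof of Proposition 1

For $\mu\in\mathbb R_+^{\mathcal K}$ and feasible $f$,
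$$f'Hf\ge2\mu'f-\mu'C_0\mu\ge2\mu'b-\mu'C_0\mu .$$
Let $\mu$ attain $\Phi(\mathcal K)$ and take $f=C_0\mu$. The optimality conditions say that $f$ is feasible and $\mu'(f-b)=0$. Both inequalities are then equalities. ∎

### B. A construction for the extremal instances

**Lemma 2.** *Fix $\kappa\ge1$, $\lambda\in(0,1)$ and $\eta>0$. Take a Gaussian instance, called the core, with regular set $\mathcal N$, $\|M\|\le\lambda$ and $1\le q_i\le\kappa$. Suppose that an agent $o$ has $w_o=q_o=1$ and a stubborn link of weight at least $1-\lambda$. Let $L_\beta,\Phi_\beta$ be the functions $L,\Phi$ of the core with $b$ replaced by*
$$\beta=(\kappa-1)e_o+C_0e_o .$$
*For every $s$ there are $\alpha>0$ and a Gaussian instance with imbalance $\kappa$, whose regular set contains $\mathcal N$ and whose functions $\tilde F,\tilde\Phi$ satisfy*
$$\Big|\alpha\sqrt{\tilde F(\mathcal K)}-\sqrt{L_\beta(\mathcal K\cap\mathcal N)}\Big|\le\eta,\qquad\Big|\alpha\sqrt{\tilde\Phi(\mathcal K)}-\sqrt{\Phi_\beta(\mathcal K\cap\mathcal N)}\Big|\le\eta$$
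*whenever $|\mathcal K|\le s$. If $\kappa$ and the core are rational, so are $\alpha$ and the new instance. They can then be constructed in time polynomial in the size of the core, $s$ and $\sum_{i\in\mathcal N}1/w_i$.*

*Proof.* Choose $m\ge1$ with $\kappa\lambda^{2m}/(1-\lambda^2)\le\eta/2$. Constants in $O(\cdot)$ will depend only on $\kappa,\lambda,m$. Let $0<\varepsilon\le(1-\lambda)/8$, and let $N\ge\sum_{i\in\mathcal N}1/w_i$ be an integer.

Put $T_0=\{o\}$. Add layers $T_1,\dots,T_{2m-1}$ of $N$ agents each, and a layer $T_{2m}$ of $N^2$ agents. Join every agent of $T_{l-1}$ to every agent of $T_l$ with weight $\varepsilon/(|T_{l-1}||T_l|)$. Reduce the stubborn link of $o$ by $\varepsilon$. Give each new agent in $T_l$ a stubborn link that brings its degree to $1/|T_l|$. Choose the variances so that $q=\kappa$ on $T_m$ and $q=1$ on the other new layers.

Tildes refer to the new instance, and $M,\beta$ are extended by zero. With $f_l=\mathbf 1_{T_l}/\sqrt{|T_l|}$, we have
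$$\tilde M=M+\varepsilon E,\qquad E=\sum_{l=1}^{2m}(f_{l-1}f_l'+f_lf_{l-1}'),\qquad\Big\|\frac{\tilde n\,\tilde a}{N^2}-f_{2m}\Big\|=O(1/N).$$
Since $\|E\|\le2$, the series defining $\tilde C$ and $\tilde C_0$ are analytic with norm $O(1)$ for complex $|\varepsilon|\le(1-\lambda)/4$. Cauchy's estimates therefore bound their Taylor remainders independently of the dimension. At $\varepsilon=0$ both matrices are block diagonal, with core blocks $C$ and $C_0$.

Consider the core coordinates of $\tilde Cf_{2m}$. A walk from the core to $T_{2m}$ uses at least $2m$ steps of $E$. If it has even length and uses exactly $2m$ such steps, it makes $2t$ steps in the core, ending at $o$, and then passes through the layers in order. Its midpoint lies in $T_{m-t}$ if $t<m$, and in the core otherwise. The first possibly nonzero Taylor coefficient is thus that of $\varepsilon^{2m}$, and it equals
$$\kappa e_o+\sum_{t=1}^{m-1}M^{2t}e_o+\sum_{t\ge m}M^{t+m}QM^{t-m}e_o=\beta+M^{2m}(C-C_0)e_o .$$
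The last term has norm at most $\eta/2$.

The vector $\tilde Cf_{2m}$ has norm $O(1)$ and, by symmetry, is constant on each layer. Its entries outside the core are therefore $O(N^{-1/2})$. With $\alpha=\tilde n/(N^2\varepsilon^{2m})$ and $|\mathcal K|\le s$, we conclude that
$$\|(\alpha\tilde b-\beta)_{\mathcal K}\|\le\eta/2+O\big(\varepsilon+\varepsilon^{-2m}\sqrt{s/N}\big).$$

Now use
$$\sqrt{L(\mathcal K)}=\max\{\mu'b:\ \mu\in\mathbb R^{\mathcal K},\ \mu'C\mu\le1\},\tag{9}$$
and the same formula for $\sqrt\Phi$ with $C_0$ and $\mu\ge0$. All the matrices involved are $\succeq I$, so these maxima are $1$-Lipschitz in $b_{\mathcal K}$. After replacing $\alpha\tilde b$ by $\beta$, we replace $\tilde C$ and $\tilde C_0$ by their values at $\varepsilon=0$, which changes the maxima by $O(\varepsilon)$. The resulting values are $\sqrt{L_\beta(\mathcal K\cap\mathcal N)}$ and $\sqrt{\Phi_\beta(\mathcal K\cap\mathcal N)}$.

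It remains to take $\varepsilon$ a small rational constant, and then $N$ a large constant multiple of $\lceil s+\sum_i1/w_i\rceil$. ∎

### C. Proof of Theorem 2

If $F$ is within a factor $D$ of a submodular $\Psi$, then $\Psi(\emptyset)=0$, and so
$$F(\{i,j\})\le D\big(F(\{i\})+F(\{j\})\big).\tag{10}$$

*Parts (i) and (ii).* Take as core the path $o-g-h$ with $W_{og}=\lambda$ and $W_{gh}=\lambda d$. Stubborn links bring the three degrees to $1$, $1+d$ and $d$. Choose $\lambda$ by $\lambda^2/(1-\lambda^2)=\kappa(1+d)$. Set $q_o=1$ and $q_g=q_h=p$, where $p\in\{1,\kappa\}$.

With $x=e_o+\sqrt d\,e_h$, we have $M=\lambda(xe_g'+e_gx')/\sqrt{1+d}$ and $\|M\|=\lambda$. On the coordinates $\{o,h\}$, summing the series gives
$$C_0=I+\kappa xx',\qquad C=[(1,p)]+p_d\,\kappa xx',\qquad\beta=\kappa(e_o+x).$$
Here $p_d$ is a weighted average of $p$ and $(1+pd)/(1+d)$. Also $\beta_g=0$.

Dividing coordinate $h$ by $\sqrt d$ leaves $L_\beta$ and $\Phi_\beta$ unchanged. As $d\to\infty$, the rescaled data converge to
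$$C_0=\begin{pmatrix}1+\kappa&\kappa\\\kappa&\kappa\end{pmatrix},\qquad C=\begin{pmatrix}1+p\kappa&p\kappa\\p\kappa&p\kappa\end{pmatrix},\qquad\beta=\begin{pmatrix}2\kappa\\\kappa\end{pmatrix}.$$
The limiting values are as follows.

| | $\{o\}$ | $\{h\}$ | $\{o,h\}$ |
|---|---|---|---|
| $L_\beta$ | $4\kappa^2/(1+p\kappa)$ | $\kappa/p$ | $\kappa^2+\kappa/p$ |
| $\Phi_\beta$ | $4\kappa^2/(1+\kappa)$ | $\kappa$ | $4\kappa^2/(1+\kappa)$ |

For the last entry, $\mu=(2\kappa/(1+\kappa),0)$ is optimal because $(C_0\mu)_o=\beta_o$ and $(C_0\mu)_h\ge\beta_h$.

By Lemma 2, instances with imbalance $\kappa$ approach these values arbitrarily closely, up to a common scale, while all other singletons have values approaching zero.

For $p=1$, the ratio $F/\Phi$ on $\{o,h\}$ tends to $c_\kappa$. For $p=\kappa$, the ratio on $\{h\}$ tends to $1/\kappa$. With Theorem 1, this proves (i). For $p=\kappa$ we also have
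$$\frac{F(\{o,h\})}{F(\{o\})+F(\{h\})}\longrightarrow\frac{1+\kappa^2}{4\kappa^2/(1+\kappa^2)+1}>\frac{1+\kappa^2}5,$$
and (10) proves (ii).

*Part (iii).* For $0<\delta<1/2$, take the path $1-2-3-4-5$ with weights $\delta,\delta,\delta^3,\delta^2/2$. Stubborn links bring the degrees to $1,1,1,\delta^2,\delta^2$. The entries of $M$ along the path are then $\delta,\delta,\delta^2,1/2$. Let $\xi_{t,1}$ and $\xi_{t,3}$ be uniform on $\{\pm1\}$, and let the other $\xi_{t,j}$ be standard Gaussian. The imbalance is $1$.

As $\delta\to0$, the variable $5\delta(Y-\mathbb EY)$ converges in $L^2$ to $T$, the value of $Z_4+Z_5$ at $\delta=0$. This limit depends only on the noise at agents $4$ and $5$. With $Z^-=\sum_{t\ge1}M^{t-1}\xi_t$,
$$Z_1=\xi_{0,1}+\delta Z_2^-,\qquad Z_3=\xi_{0,3}+\delta Z_2^-+\delta^2Z_4^- .$$

For $i\in\{1,3\}$, we can write $Z_i=\xi_{0,i}+\delta(\xi_{1,2}+R_i)$. Here $R_i\to0$ in $L^2$, and the Gaussian variable $\xi_{1,2}$ is independent of $(T,\xi_{0,i},R_i)$. Hence $(T,\xi_{0,i},\xi_{1,2}+R_i)$ converges in total variation to a vector with independent components. Approximating $T$ in $L^2$ by bounded truncations gives $\mathbb E[T\mid Z_i]\to0$ in $L^2$. Thus $\delta^2F(\{i\})\to0$.

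On the other hand, $Z_3-Z_1$ is an integer plus $\delta^2Z_4^-$. Subtract the nearest integer and divide by $\delta^2$. The resulting statistic has absolute value at most $|Z_4^-|$, and it equals $Z_4^-$ with probability tending to one. It therefore converges in $L^2$ to the value of $Z_4^-$ at $\delta=0$, which is positively correlated with $T$. So $\liminf\delta^2F(\{1,3\})>0$, and (10) fails for any fixed $D$ once $\delta$ is small. ∎

### D. Proof of Theorem 3(ii) and (iv)

*Part (ii).* Take the instance built on the path $o-g-h$ in Appendix C, with $p=\kappa$ and values close to those of the table. On that scale, every singleton has $F<4$ and $\Phi<4\kappa$.

Add a regular agent linked only to a stubborn agent, with $q=\kappa$. This rescales the old values by a common factor, and the new agent contributes additively to $F$ and $\Phi$. Choose its variance so that its $F$-value is $4$ on the scale of the table. Its $\Phi$-value is then $4\kappa$.

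Both rules select this agent first. As the approximation improves, their final $F$-value is at most $4+4\kappa^2/(1+\kappa^2)+o(1)$, whereas $F^*\ge1+\kappa^2-o(1)$. This proves the claim.

*Part (iv).* We use Petrank's theorem on bounded three-dimensional matching [13]. There are constants $\Delta\in\mathbb N$ and $\delta\in(0,1)$ for which the following problem is NP-hard. Given triples on $3k$ elements, with each element in at most $\Delta$ triples, distinguish between these cases:

- **Yes:** there are $k$ disjoint triples.
- **No:** every family of disjoint triples has at most $(1-\delta)k$ members.

In the No case, any family of at most $k$ triples leaves at least $\delta k$ elements uncovered. Indeed, if a maximal disjoint subfamily has $j$ members, the family covers at most $3j+2(k-j)\le(3-\delta)k$ elements.

Let $c=1/(2\Delta+6)$. The core consists of $o$, one agent per element and one agent per triple. Join each element to $o$ and to the triples containing it, with weight $c/k$. Stubborn links bring the degree of $o$ to $1$ and all other degrees to $1/k$. The row sums of $A$ are at most $1/2$, so $\|M\|\le1/2$. Set $q=\kappa$ on the elements and $q=1$ elsewhere. For an element $y$ and a triple $T\ni y$, we have $M_{oy}=c/\sqrt k$ and $M_{Ty}=c$.

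Apply Lemma 2 with $\lambda=1/2$, $\eta=2/3$ and $s=k+1$. Since $\|\beta-\kappa e_o\|\le1/3$, formula (9) gives, for $|\mathcal K|\le s$,
$$\Big|\alpha\sqrt{\tilde F(\mathcal K)}-\kappa\,\psi(\mathcal K)\Big|\le1,\qquad\psi(\mathcal K)=\max\{\mu_o:\ \mu\in\mathbb R^{\mathcal K\cap\mathcal N},\ \mu'C\mu\le1\}.$$

In the Yes case, observe $o$ and $k$ disjoint triples. The vector $\mu=e_o-k^{-1/2}\sum_Te_T$, with the sum over those triples, satisfies $M\mu=0$. Hence $\mu'C\mu=2$ and $\psi\ge1/\sqrt2$.

In the No case, let $\mu\in\mathbb R^{\mathcal K\cap\mathcal N}$ have $\mu_o\ne0$. Then $\mathcal K$ contains at most $k$ triples, and $(M\mu)_y=c\mu_o/\sqrt k$ at each element $y$ that they leave uncovered. Therefore
$$\mu'C\mu\ge(M\mu)'Q(M\mu)\ge\kappa c^2\delta\,\mu_o^2,$$
so $\psi\le(\kappa c^2\delta)^{-1/2}$.

For $\kappa\ge5$, it follows that $\alpha^2\tilde F^*\ge\kappa^2/4$ in the Yes case, and $\alpha^2\tilde F^*\le4\kappa/(c^2\delta)$ in the No case. The value of a given set can be computed exactly in polynomial time from the rational Lyapunov equation for $\operatorname{Cov}(X)$. With $c_*=17/(c^2\delta)$, an algorithm of ratio $c_*/\kappa$ would thus distinguish the two cases. ∎
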